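# Optimal Randomized Algorithms for Minimizing Weighted Flow Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider randomized algorithms for preemptive weighted flow time on one machine against an oblivious adversary. The machine may be shared among jobs, although this is unnecessary when release times are integers. Let $W$, $P$ and $D$ be the ratios of the largest to the smallest weight, processing time and density. We give an online algorithm that knows none of these parameters and is $O(\min\{\log\log W,\ \log\log\log P,\ \log\log\log D\})$-competitive. The best published ratio was $O(\log\min\{W,P,D\})$. We also give an $O(\log\log\log n)$-competitive *semi-online* algorithm, which is told an upper bound $n$ on the number of jobs. Together these results match a recent lower bound of Lindermayr, up to a constant factor, in all four parameters.

## 1. INTRODUCTION

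A server that receives requests over time must keep deciding which of them should wait. The time between the arrival of a request and its completion is its flow time. When requests differ in importance, a natural objective is the weighted sum of their flow times. With equal weights and preemption, it is optimal to run the job with the shortest remaining processing time. With arbitrary weights no online algorithm is optimal, even on a single machine. In this paper we determine how much a randomized algorithm has to lose.

The first non-trivial guarantee is due to Chekuri, Khanna and Zhu [6]. Their algorithm is $O(\log^2 P)$-competitive and needs to know $P$. Bansal and Dhamdhere [4] obtained the ratio $O(\log W)$. Azar and Touitou [2] obtained $O(\log\min\{W,P,D\})$ without advance knowledge of the parameters. All three algorithms are deterministic, and we know of no better published bound for randomized ones.

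On the negative side, Bansal and Chan [3] proved that every deterministic algorithm has ratio $\Omega(\min\{\sqrt{\log W/\log\log W},\sqrt{\log\log P/\log\log\log P}\})$. For randomized algorithms, the lower bound of $4/3$ from [6] stood until Lindermayr [10, Theorem 1.2] proved the following. For all $W,P,D,n\ge16$, on instances with at most $n$ jobs whose three ratios are at most $W$, $P$ and $D$, every randomized algorithm has competitive ratio
$$\Omega\big(\min\{\log\log W,\ \log\log\log\min\{P,D,n\}\}\big)$$
against an oblivious adversary. This left an exponential gap in terms of $W$ and a doubly exponential gap in terms of $P$ and $D$.

**Results:** We show that Lindermayr's bound is tight in his model, which is described below. Theorem 1 gives a randomized online algorithm with competitive ratio
$$O(\min\{\log\log W,\ \log\log\log P,\ \log\log\log D\}).$$
It needs no advance information. Its guarantee holds at every instant, comparing its expected unfinished weight with that of an optimal schedule. Theorem 2 gives the ratio $O(\log\log\log n)$ for arbitrary weights and processing times, provided that an upper bound $n$ on the number of jobs is known. This second guarantee concerns only the total cost.

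**Related Work:** Offline, the problem has a PTAS [1]. Online, a constant ratio is possible on a slightly faster machine [5].

We use several earlier ideas. Running a heavy job while a limited amount of denser, lighter work waits is the principle of the biased greedy algorithm of [6]. Our comparison with the optimum follows the "volume under a bar" method of Azar and Touitou [2], which builds on [4]. In particular, the form of Lemma 2.1, the induction in Lemma 2.2, and the use of several structures side by side are theirs.

Exponentially distributed thresholds are familiar from randomized ski rental [9]. Our treatment of nested weights was suggested by Meyerson's parking permit problem [11], whose randomized ratio is logarithmic in the number of permit types. Section 3 borrows two ideas from the offline reduction of Feige, Kulkarni and Li [7]: dividing sizes into ranges of polynomial width, and extending deadlines at a cost of $O(\sum_j w_jp_j)$.

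**Model:** Job $j$ has a release time $r_j$, a processing time $p_j>0$ and a weight $w_j>0$, all revealed at $r_j$. Its density is $w_j/p_j$. It is *alive* from $r_j$ until its completion time $C_j$. The cost $\sum_j w_j(C_j-r_j)$ equals the integral over time of the alive weight. We write OPT for the optimal cost, and $W^*(t)$ for the alive weight at time $t$ in a fixed optimal schedule. The adversary is oblivious.

As in [10], jobs may be preempted and may share the machine. If release times are integers, sharing can be removed. One computes the allocation for the next unit of time and executes it job by job, taking the jobs that finish first, in order of completion. This delays no job. Throughout, $\log u$ means $\max\{1,\log_2u\}$, and $u^+=\max\{u,0\}$.

**Organization:** Section 2 describes and analyzes the online algorithm. Section 3 derives the bound in terms of $n$. Section 4 lists some remaining questions.

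## 2. THE ONLINE ALGORITHM

We round every weight up to a power of 64, which costs a factor of at most 64. From now on all weights and costs are the rounded ones. The *ratio* $\rho_j$ of job $j$ is the least power of 64 that is at least $p_j/w_j$. Put $\mu_j=p_j/\rho_j$, so that $w_j/64<\mu_j\le w_j$.

The algorithm simulates a deterministic schedule, called the *guide*, and derives the real schedule from it. A released job is *pending* until the guide finishes it. The word *alive* refers to the real schedule. If the guide has $q_j$ units of $j$ left, the *mass* of $j$ is $z_j=q_j/\rho_j$.

On release, each job is assigned deterministically to a *layer*. A layer has an integer parameter $\beta\ge1$ and a parameter $N$, and it must be of one of two types.

- **Type A.** $N=\infty$, and the jobs of the layer have at most $2^\beta$ distinct weights.
- **Type B.** $N=2^{2^\beta}$, and the jobs of any one weight in the layer have at most $N$ distinct ratios.

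For each layer put $B=2\beta+42$ and $c=B+261$. The assignment rule is given in the proof of Theorem 1. Unless we say otherwise, definitions and statements refer to the jobs of a single layer.

Jobs released at the same time are inserted one by one. The situation just before each insertion counts as a separate moment.

### 2.1 Algorithm Description

**The guide.** Order the pending jobs by decreasing ratio. Break ties by increasing weight, and then by putting the job inserted later first. We write $i\prec j$ if $i$ precedes $j$ in this order.

A job $J$ *starts* when the guide first processes it, and it is then placed in a *group*. Let $K$ be the most recently started pending job of weight $w_J$ other than $J$. If $K$ exists and the pending members of its group have at most $p_J/4$ units left in total, then $J$ joins that group. Otherwise $J$ is the *founder* of a new group. Put $d_j=\mu_j-z_j$ for a founder, and $d_j=0$ for every other job.

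Each pending job has a *bias* $b_j$, defined by a scan in the order $\prec$. The scan keeps a number $o(w)$ for every weight $w$, initially zero. At job $j$ it does the following.

1. $b_j\leftarrow o(w_j)+Bw_j$.
2. $o(w_j)\leftarrow o(w_j)+d_j$.
3. For every $w>w_j$, $\;o(w)\leftarrow\max\{o(w)-z_j,\ o(w_j)\}$.

The function $o$ stays nonnegative and nondecreasing in $w$.

The *score* of $j$ is $b_j+\sum_{i\preceq j}z_i$. The *height* $L$ of the layer is the largest score, or zero if no job is pending. In particular, the total mass is at most $L$. The *current* job is the first job in $\prec$ whose score is $L$.

The guide works on the current jobs of the layers that maximize $L/c$. It shares the machine among these layers so that their values of $L/c$ fall at the same rate.

**Filling to a level.** For a real number $x$, define along the order $\prec$
$$Y_j(x)=\sum_{i\prec j}\tau_i(x),\qquad \sigma_j(x)=x-Y_j(x)-b_j,\qquad \tau_j(x)=\min\{z_j,\ \sigma_j(x)^+\}.$$
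Thus a budget $x$ is handed out to the jobs in order, and job $j$ may use only what exceeds its bias. We call $j$ *filled* at $x$ if $\tau_j(x)=z_j$.

**The real schedule.** For every weight $w$ and every positive multiple $y$ of $w$ there is an independent fair coin $(w,y)$. Suppose that $J$ starts when the height is $h_J$. Let $m_J$ be the largest multiple of $w_J$ that is at most $h_J-20w_J$. The *threshold* $\theta_J$ is the first $y$ in the sequence
$$m_J,\quad m_J-w_J,\quad\dots,\quad m_J-(\beta-1)w_J$$
whose coin $(w_J,y)$ shows heads. If there is none, $\theta_J=m_J-\beta w_J$. We have $h_J>Bw_J$ and $h_J-\theta_J<Bw_J/2$, so $\theta_J>0$.

At the start of $J$ we also fix a set $S_J$. It consists of

- the other pending members of the group of $J$, and
- the started pending jobs $e$ with $w_e<w_J$, $\;Nw_e\ge\theta_J$ and $\sigma_e(\theta_J)\le0$.

The first half of the guide's work on a job is its *head*, and the second half is its *tail*. Tails are *carried* by real jobs, and initially each job carries its own. A started job *outranks* another if it is heavier, or if it has the same weight and started later. The real machine follows two rules, working at the same rate as the guide.

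1. Suppose the guide works on the head of $J$. If a job $I$ outranked by $J$ carries part of the tail of some $e\in S_J$, process $I$ and pass the same amount of that tail from $I$ to $J$. Otherwise process $J$.
2. Suppose the guide works on the tail of $e$. Process a job that carries part of this tail, and reduce that part accordingly.

Remaining choices are made in any fixed order. The real remaining time of a job always equals what is left of its head plus the amounts it carries. Hence these rules define a valid schedule.

**Intuition:** The term $Bw_j$ in the bias lets light work wait behind a heavy job, as in [6]. The terms $d_j$ make the height reflect nearly finished jobs, which have almost no mass. We will see that the height is $O(\beta)W^*(t)$. The guide itself can still be expensive, because nearly finished jobs can accumulate in every weight.

The real schedule uses the head of a heavy job to finish the light jobs lying between its threshold and its starting height. In exchange, the heavy job may stay alive until the height falls to its threshold. An adversary who knew the threshold would stop the descent just above it. With a geometric threshold, a descent that reaches a position is as likely to pass it as to end there. We can therefore charge the heavy job to the stretch of levels that it clears. Cutting the distribution off after $\beta$ steps costs about $2^{-\beta}L$ for each relevant weight, and this dictates the choice of $\beta$.

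### 2.2 Analysis of the Guide

The definition of $\tau_j$ gives
$$Y_j+\tau_j=\max\{Y_j,\ \min\{Y_j+z_j,\ x-b_j\}\}.\tag{1}$$
By induction, all prefix sums of the $\tau_j$ are nondecreasing and 1-Lipschitz in $x$. The same then holds for each $\sigma_j$ and $\tau_j$. If $x\ge L$, every job is filled at $x$.

PROPOSITION 1. *Let $K\prec J$, $w_K\le w_J$ and $\sigma_J(x)>0$. Then $K$ is filled at $x$, and*
$$\sigma_K(x)\ \ge\ \sigma_J(x)+B(w_J-w_K)+\sum_{K\preceq i\prec J,\ w_i=w_K}(z_i+d_i).$$

PROOF. By induction backwards from $J$, we may assume that the jobs strictly between $K$ and $J$ of weight at most $w_J$ are filled. During the scan, $o(w_K)$ rises by $d_i$ at a job $i$ of weight $w_K$. It falls by at most $z_i$ at a lighter job and is unchanged at a heavier one. Also $o(w_J)\ge o(w_K)$ when $J$ is reached.

Substitute these facts into $\sigma_K-\sigma_J=(Y_J-Y_K)+(b_J-b_K)$. The masses of the lighter jobs cancel, and we obtain the stated inequality with $\tau_K(x)$ in place of $z_K$. In particular $\sigma_K(x)>\tau_K(x)$, which forces $\tau_K(x)=z_K$. □

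PROPOSITION 2. *Let $K$ be the current job.*

*(a) $K$ is not filled at any $x<L$.*

*(b) Every job after $K$ in $\prec$ is lighter than $K$.*

*(c) Processing $K$ strictly decreases $L$ and changes no bias. Processing done while $L>x$ changes no $\sigma_j(x)$ or $\tau_j(x)$.*

PROOF. (a) Suppose $K$ is filled at $x$. If all jobs before it are filled, then $x$ is at least the score of $K$, which is $L$. Otherwise let $I$ be the last unfilled job before $K$. Then $Y_I+\tau_I\ge x-b_I$, so $\sigma_K\ge z_K$ implies $b_I\ge b_K+\sum_{I\prec i\preceq K}z_i$. The score of $I$ is then at least that of $K$, contrary to the choice of $K$.

(b) At $x=L$ every $\sigma_J$ is positive, and $\sigma_K=z_K$. A job $J\succ K$ with $w_J\ge w_K$ would give $\sigma_K>z_K$ by Proposition 1.

(c) Job $K$ affects $o(w)$ only for $w\ge w_K$. By (b), neither its progress nor its removal changes a bias. The scores of $K$ and of all later jobs fall equally, and these jobs include all those of score $L$. For $x<L$, part (a) gives $\tau_K(x)=\sigma_K(x)^+$, which does not depend on $z_K$. □

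The current job changes only at a release, at a completion, or when a job preceding it attains the largest score. So the guide changes its rates finitely often.

By (b), the started pending jobs of one weight form a stack. They appear in $\prec$ in the order in which they started, and only the last of them can be processed. Each group occupies consecutive places in the stack, with its founder first. The jobs in the stack have distinct ratios, because of two jobs with equal weight and ratio, the one inserted later cannot start while the other is pending.

We next study the insertion of a job $a$. Primes denote quantities after the insertion. For an old job $j$, put $\delta_j=b_j-b'_j$.

PROPOSITION 3. *We have $0\le\delta_j\le\mu_a$, and $\delta_j=0$ unless $a\prec j$ and $w_a<w_j$. If $a\prec i\prec j$ and $w_i\ge w_j$, then $\delta_j\le\delta_i$.*

PROOF. Follow $\Delta(w)=o(w)-o'(w)$ along the scan. It is zero before $a$. Just after $a$, it is zero for $w\le w_a$, and equals $\min\{\mu_a,\ o(w)-o(w_a)\}$ for $w>w_a$. So it is nonnegative and nondecreasing in $w$.

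At a later job $j$, the values $\Delta(w)$ with $w\le w_j$ do not change. For $w>w_j$, the new value is
$$\Delta(w_j)+\min\big\{\Delta(w)-\Delta(w_j),\ \big(o(w)-z_j-o(w_j)-d_j\big)^+\big\},$$
where all terms are taken just before $j$. Thus $\Delta$ stays nonnegative and nondecreasing in $w$, and none of its values increases after $a$. Since $\delta_j$ is the value of $\Delta(w_j)$ when $j$ is reached, the claims follow. □

Let $g(x)=\sum_j\rho_j\tau_j(x)$ be the processing time covered at level $x$. The next lemma says that a modest rise in the level covers the processing time of a new job.

LEMMA 2.1. *For $x\ge0$ we have $g'(x)\ge g(x)$ and $g'(x+cw_a)\ge g(x)+p_a$.*

PROOF. Put $\tau_a=0$ in the old filling. By (1) and $b'_j\le b_j$, every prefix sum of the $\tau'_j(x)$ is at least the corresponding prefix sum of the $\tau_j(x)$. Ratios do not increase along $\prec$, so summation by parts gives the first claim.

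Write $w=w_a$ and $\bar x=x+cw$. Suppose first that $a$ is filled at $\bar x$. Compare the new prefix sums at $\bar x$ with the old ones at $x$. The new ones are at least as large before $a$, and larger by at least $\mu_a$ once $a$ is included. By (1) this advantage persists, since $\bar x-b'_j\ge x-b_j+\mu_a$. Summation by parts gives a gain of at least $\rho_a\mu_a=p_a$.

Now suppose that $a$ is not filled at $\bar x$. Since $g'(\bar x)\ge g(\bar x)$, it suffices to prove
$$\sum_{j\prec a}\rho_j\big(\tau_j(\bar x)-\tau_j(x)\big)\ \ge\ p_a.\tag{2}$$
Assume that (2) fails. The $\tau_j$ with $j\prec a$ then grow by less than $\mu_a\le w$ in total between $x$ and $\bar x$. The insertion does not affect these jobs, so we drop primes for all $j\preceq a$ and obtain
$$\sigma_j(\bar x)>\sigma_j(x)+(c-1)w\qquad(j\preceq a).\tag{3}$$
Since $\sigma_a(\bar x)<w$, we get $\sigma_a(x)<-(B+259)w$. We will find many founders that are responsible for this deficit.

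Number the jobs before $a$ as $1,\dots,m$, and give $a$ the number $m+1$. Let $o_j$ be the function $o$ when the scan reaches $j$. Set $\ell_{m+1}=w$ and define $\ell_m,\dots,\ell_1$ as follows. If $w_j<\ell_{j+1}$ and $o_{j+1}(\ell_{j+1})=o_j(w_j)+d_j$, set $\ell_j=w_j$. Otherwise set $\ell_j=\ell_{j+1}$. Put $\varphi_j=Y_j(x)+o_j(\ell_j)-x$. Then $\varphi_1\le0$, $\;\varphi_{m+1}>259w$, and
$$\varphi_{j+1}-\varphi_j=\begin{cases}\tau_j(x)-z_j&\text{if }w_j<\ell_j,\\ \tau_j(x)+d_j&\text{if }w_j=\ell_j,\\ \tau_j(x)&\text{if }w_j>\ell_j.\end{cases}$$
In the last two cases $\sigma_j(x)\le-\varphi_j$, so $\varphi_j+\tau_j(x)\le\varphi_j^+$. Hence $\varphi_{j+1}\le\varphi_j^++d_j$ when $w_j=\ell_j$, and $\varphi_{j+1}\le\varphi_j^+$ otherwise.

Let $\mathcal F$ be the set of founders $j\prec a$ with $w_j=\ell_j$ and $0<\varphi_j<259w$. For $y\in(w,259w]$, consider the first $j$ with $\varphi_{j+1}\ge y$. It satisfies $w_j=\ell_j\le w$ and $\varphi_j^+<y\le\varphi_j^++d_j$, where $d_j\le w$. So $j\in\mathcal F$. Thus the intervals $(\varphi_j,\varphi_j+d_j]$ with $j\in\mathcal F$ cover $(w,259w]$, and
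$$\sum_{j\in\mathcal F}w_j\ \ge\ 258w.$$

For $j\in\mathcal F$ we have $-(B+259)w<\sigma_j(x)<0$, and so $\sigma_j(\bar x)>w$ by (3). Fix a weight $u$ that occurs $f_u\ge1$ times in $\mathcal F$. By Proposition 1, every job of weight $u$ between the first and the last of these occurrences has $\tau(x)=0$ and is filled at $\bar x$. It therefore contributes all its remaining time to (2).

This range contains at least $f_u-1$ pairs $F\prec F'$ of consecutive pending founders of weight $u$. When $F'$ started, the group of $F$ had more than $p_{F'}/4>\rho_au/256$ units left. That group has not been processed since. So the left side of (2) is at least
$$\frac{\rho_a}{256}\sum_{u:\,f_u\ge1}(f_u-1)u\ \ge\ \frac{\rho_a}{256}(258w-2w)\ \ge\ p_a,$$
a contradiction. □

LEMMA 2.2. *At every time $T$, every layer has $L\le c\,W^*(T)$.*

PROOF. Let $G(x)$ be the sum of $g(cx)$ over all layers, each with its own $g$ and $c$. Neither the guide nor the optimum idles while it has work, so they have the same total remaining time $V$.

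Consider the jobs alive in the optimum at $T$. Let $x_t$ be the weight of those released by moment $t$, and let $y_t$ be their remaining time in the optimum at $t$. We claim that $G(x_t)\ge y_t$ at every moment up to $T$.

Insertions preserve the claim by Lemma 2.1. By Proposition 2(c), processing changes $G(x_t)$ only if a layer being processed has $L\le cx_t$. In that case all layers satisfy this inequality until the next release, and $G(x_t)=V\ge y_t$.

At $T$ the claim gives $G(W^*(T))\ge V$. So in each layer every job is filled at $cW^*(T)$, and Proposition 2(a) completes the proof. □

We also need to know how the values $\sigma_K(x)$ change over time.

LEMMA 2.3. *Let $K$ be pending, and fix $x$.*

*(a) If $\sigma_K(x)\le0$ at some moment, then $\sigma_K(x)\le0$ and $L>x$ for as long as $K$ remains pending.*

*(b) If $K$ has started and $L\ge x$ has held ever since, then $\sigma_K(x)\le w_K$.*

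*(c) Suppose that $K$ has started and that the present height $L_0$ satisfies $L_0\le x\le h_K$. Then, since the start of $K$ and at moments with $L\le x$, the guide has processed mass at least $x-L_0-w_K$ of jobs heavier than $K$.*

PROOF. We first show that an insertion does not increase $\sigma_K(x)^+$. We may assume $\sigma'_K(x)>0$, and must show $Y'_K-Y_K\ge\delta_K$.

Suppose that no old job $I\prec K$ has $\tau'_I<\tau_I$. If $\delta_K=0$ we are done. Otherwise the new job $a$ precedes $K$ and is lighter than $K$. It is then filled by Proposition 1, so $Y'_K-Y_K\ge\mu_a\ge\delta_K$.

Otherwise let $I$ be the last such job. Then $a\prec I$. Since $I$ is now unfilled, Proposition 1 shows that $w_I>w_K$. We have $Y'_I+\tau'_I\ge x-b'_I$. Also $Y_I+\tau_I\le x-b_I$, because $\tau_I>0$. Hence $Y'_K-Y_K\ge\delta_I\ge\delta_K$ by Proposition 3.

By Proposition 2, it follows that $\sigma_K(x)^+$ increases only when $L\le x$ and a job preceding $K$ is processed. That job is heavier than $K$. The increase is at most the mass processed, since all jobs are then filled at $x$.

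Part (a) follows because $\sigma_K(x)\le0$ implies $L>x$. For the other parts, note that $\sigma_K(x)\le\sigma_K(h_K)\le w_K$ when $K$ starts. In (b), no work is done while $L\le x$, as it would bring $L$ below $x$. In (c), we now have $\sigma_K(x)\ge x-L_0$. □

### 2.3 Analysis of the Real Schedule

We first check that the head of $J$ is long enough for its purpose.

LEMMA 2.4. *Once the guide has finished the head of $J$, no job outranked by $J$ carries any part of the tail of a job in $S_J$.*

PROOF. Consider the start of $J$. If $e\prec J$ is lighter than $J$, Proposition 1 gives $\sigma_e(h_J)\ge B(w_J-w_e)>h_J-\theta_J$. So $\sigma_e(\theta_J)>0$, and $e\notin S_J$.

The lighter jobs in $S_J$ therefore come after $J$, and so have smaller ratios. There is at most one of them for each weight and ratio. Their remaining time is thus at most $w_J\rho_J/63^2<p_J/4$. The other jobs of $S_J$ have at most $p_J/4$ left.

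Hence at most $p_J/2$ units of these tails are carried by jobs that $J$ outranks. This amount never increases, since tails pass only to jobs of higher rank. While it is positive, it falls by one unit for each unit of the head of $J$. □

Fix a time $T$, and let $L_T$ be the height at $T$. A job is *ripe* if the guide has finished its head by $T$. A ripe job need not be pending. For a job $J$ started by $T$, let $v_J$ be the minimum height from the start of $J$ up to $T$. The minimum is attained, because $L$ does not increase between insertions. A job that starts later has a value of $v$ that is at least as large. None of these notions depends on the coins.

The *weight of a group* is the common weight of its members. The next lemma says that few groups of one weight lie near any level.

LEMMA 2.5. *Let $\mathcal S$ be a set of jobs of weight $w$.*

*(a) Suppose that, at some moment up to $T$, every $j\in\mathcal S$ is started and pending, with $\sigma_j(x)>0$ and $v_j\ge x-w$. Then $\mathcal S$ meets at most 130 groups, and at that moment $\sum_{j\in\mathcal S}\tau_j(x)\le2w$.*

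*(b) If the jobs of $\mathcal S$ are started and pending at $T$, and their values $v_j$ lie in an interval of length $w$, then $\mathcal S$ meets at most 130 groups.*

PROOF. (a) Let $K$ and $J$ be the first and last jobs of $\mathcal S$ in $\prec$. Lemma 2.3(b) gives $\sigma_K(x)\le\sigma_K(x-w)+w\le2w$. By Proposition 1,
$$\sigma_J(x)+\sum_{K\preceq i\prec J,\ w_i=w}(z_i+d_i)\ \le\ 2w.$$
This bounds $\sum_{j\in\mathcal S}\tau_j(x)$. Each founder contributes $\mu_i>w/64$ to the sum, so the sum contains at most 128 founders. It contains the founder of every group that meets $\mathcal S$, except possibly the first and the last such group.

(b) Let $J$ be the job of $\mathcal S$ that started last. Apply (a) with $x=v_J$, at a moment after the start of $J$ when $L=v_J$. □

Call a job $e$ *stranded* if it is ripe and pending at $T$, and every ripe $J$ with $w_J\ge w_e$ that started no earlier than $e$ satisfies $h_J-20w_J>v_e$. The thresholds need not reach such jobs, so we bound them deterministically.

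LEMMA 2.6. *The groups that contain a stranded job have total weight $O(L_T)$.*

PROOF. Let $y_1<\dots<y_m$ be the values of $v$ on stranded jobs, and put $y_0=0$. Choose a moment $u_r\le T$ with $L=y_r$, after the start of all stranded jobs with $v=y_r$. Let $u_0$ be the beginning of the schedule. *Epoch* $r$ runs from $u_{r-1}$ to $u_r$. The stranded jobs with $v=y_r$ start in epoch $r$, and every job that starts in this epoch has $v\ge y_{r-1}$.

A ripe job $K$ that starts in epoch $r$ is *low* if, at some moment of that epoch, it is started and pending while $L\le y_r+w_K$. Every ripe job that starts in the epoch and is pending at $u_r$ is low. This includes the stranded jobs of the epoch. Let $K_r$ be a heaviest low job of the epoch, and let $\omega_r$ be its weight. By Lemma 2.5(b) and a geometric sum, it suffices to prove $\sum_r\omega_r\le L_T$. There are three kinds of epochs.

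1. $r>1$ and $\omega_r<\omega_{r-1}$. Then $\omega_r\le\omega_{r-1}/64$.
2. $y_r-y_{r-1}\ge10\omega_r$. These epochs contribute at most $L_T/10$.
3. All other epochs.

In an epoch of the third kind, $h_{K_r}>y_{r-1}+20\omega_r$. For $r=1$ this holds because $B\ge20$. For $r>1$ it holds because $K_r$ starts after a stranded job of epoch $r-1$ and is at least as heavy. Consequently $h_{K_r}>x$, where $x=y_r+10\omega_r$.

Apply Lemma 2.3(c) at a moment that makes $K_r$ low. During the epoch, while $L\le x$, the guide processes mass at least $8\omega_r$ of jobs heavier than $K_r$. Each such job $H$ has $x\le y_r+w_H$. By the choice of $K_r$, either $H$ is not ripe or it started in an earlier epoch.

We bound the total mass available from these two sources. A released job that is not ripe has more mass left at $T$ than it has lost. Such jobs therefore supply at most $L_T$.

A ripe job that starts in epoch $r$ can supply to later epochs only its mass at $u_r$, which equals $\tau_j(y_r)$. At $u_r$, the sum of all the $\tau_j$ grows by at most $y_r-y_{r-1}$ between the levels $y_{r-1}$ and $y_r$. The jobs in question have weight at most $\omega_r$. By Lemma 2.5(a), those of weight $w$ have $\sum\tau_j(y_{r-1})\le2w$. Together they supply at most $y_r-y_{r-1}+3\omega_r$.

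So the epochs of the third kind contribute at most $(2L_T+3\sum_r\omega_r)/8$. Adding the three kinds,
$$\sum_r\omega_r\ \le\ \Big(\frac1{64}+\frac38\Big)\sum_r\omega_r+\Big(\frac1{10}+\frac14\Big)L_T,$$
which gives $\sum_r\omega_r\le L_T$. □

We now use the coins. Consider the pairs $(w,y)$ in which $w$ is a weight of the layer and $y\le Nw$ is a positive multiple of $w$. Such a pair is

- *reached* if some ripe $J$ of weight $w$ has $\theta_J\le y\le v_J$;
- *covered* if some ripe $H$ of weight greater than $w$ has $\theta_H<y\le v_H$;
- *open* if it is reached and not covered;
- *unlucky* if the coins $(w,y+w),\dots,(w,y+\beta w)$ all show tails.

Let $U$ be the sum of $w$ over the reached pairs that are open or unlucky.

LEMMA 2.7. $\mathbb E[U]\le4L_T$.

PROOF. Suppose that $(w,y)$ is open and not unlucky, and that its coin shows tails. Let $J$ reach it. At a threshold, either the coin shows heads or the pair is unlucky. So $\theta_J\ne y$, and
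$$(y-w,y]\ \subseteq\ (\theta_J,v_J]\ \subseteq\ (0,L_T].$$
The intervals $(y-w,y]$ obtained in this way are disjoint. Indeed, weights are powers of 64, so two intersecting intervals are nested, and the lighter pair would then be covered. Their total length is therefore at most $L_T$.

Whether $(w,y)$ is reached or unlucky depends only on the coins $(w,y')$ with $y'>y$. Whether it is covered depends only on coins of larger weights. So its own coin is independent of the event that it is open and not unlucky. Such pairs therefore contribute at most $2L_T$ in expectation.

A pair is unlucky with probability $2^{-\beta}$, and a reached pair has $y\le L_T$. The reached unlucky pairs thus contribute in expectation at most
$$2^{-\beta}\sum_{w\le L_T}\min\{L_T,\ Nw\},$$
where $w$ ranges over the weights of the layer. In type A the sum has at most $2^\beta$ terms. In type B at most $2^\beta$ weights lie in $(L_T/N,L_T]$, and the terms for smaller weights add up to at most $2L_T$. In both cases the contribution is at most $2L_T$. □

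A ripe job $J$ is *active* if $\theta_J\le\min\{v_J,Nw_J\}$, and no ripe $J'$ that started after $J$ has both $w_{J'}\ge w_J$ and $\theta_{J'}\le\theta_J$. Every covered pair is covered by an active job, namely the covering job of highest rank. Let $A$ be the total weight of the active jobs.

LEMMA 2.8. $A\le2U$.

PROOF. Distinct active jobs $J$ give distinct reached pairs $(w_J,\theta_J)$. Those whose pair is open or unlucky have total weight at most $U$.

Let $J$ be any other active job, and write $w=w_J$. Its pair is covered by an active job $H$. Since $J$ is active, $H$ started before $J$. Hence
$$\theta_J\le v_H\le h_J<m_J+21w.$$
The pair is not unlucky, so $\theta_J$ is the largest position up to $m_J$ whose coin of weight $w$ shows heads. Either $\theta_J$ is one of the 21 multiples of $w$ in $(v_H-21w,v_H]$, or it is the largest position up to $v_H-21w$ that shows heads.

Each $H$ thus accounts for at most 22 jobs of each smaller weight. So $A\le U+\frac{22}{63}A$. □

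LEMMA 2.9. *The jobs of the layer that are alive at $T$ have expected total weight $O(L_T)$.*

PROOF. A released job that is not ripe has mass greater than $w_j/128$. These jobs weigh at most $128L_T$ in total.

A ripe alive job $I$ carries part of the tail of some pending job $e$, where $e=I$ or $e\in S_I$. By Lemma 2.4,
$$\text{no ripe }J\text{ with }e\in S_J\text{ outranks }I.\tag{4}$$

Suppose first that $w_e<w_I$. Then $\theta_I\le Nw_e$, and $\sigma_e(\theta_I)\le0$ at the start of $I$. By Lemma 2.3(a), this inequality persists and $\theta_I\le v_I$. A ripe $J$ that started after $I$, with $w_J\ge w_I$ and $\theta_J\le\theta_I$, would have $e\in S_J$, contrary to (4). So $I$ is active, and such jobs weigh at most $A$.

Suppose next that $w_e=w_I$. Then $e$ is ripe. This is clear if $e=I$. Otherwise $\rho_I\le\rho_e/64$, so $p_I<p_e$, and $e$ had at most $p_I/4$ left when $I$ started. By (4), $I$ is the last ripe job to have entered the group of $e$. So each group accounts for at most one such $I$.

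Again by (4), $e$ lies in no set $S_J$ with $J$ ripe and heavier than $e$. Call a ripe pending job with this property *exposed*. It remains to bound the weight of the groups that contain an exposed job $e$.

If $v_e>Nw_e$, the layer has type B and $w_e<L_T/N$. There are at most $N$ started pending jobs of each weight, so these groups weigh at most $2L_T$. If $e$ is stranded, Lemma 2.6 applies.

In the remaining case, some ripe $J$ with $w_J\ge w_e$ started no earlier than $e$ and has $\theta_J\le v_e$. Choose such a $J$ of highest rank. It is active, since $v_e\le\min\{v_J,Nw_e\}$. Write $w=w_e$, and let $y$ be the largest multiple of $w$ that is at most $v_e$. If $w_J=w$, then $J$ reaches $(w,y)$. So there are three possibilities.

- **$w_J>w$.** Since $e\notin S_J$, we had $\sigma_e(\theta_J)>0$ when $J$ started. By Lemma 2.5(a), each active $J$ accounts for at most 130 such groups of each smaller weight.
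- **$w_J=w$ and $(w,y)$ is open.** By Lemma 2.5(b), each open pair accounts for at most 130 such groups.
- **$w_J=w$ and $(w,y)$ is covered by an active job $H$.** By the choice of $J$, job $H$ started before $e$. So $v_H\le v_e<y+w\le v_H+w$. By Lemma 2.5(b), each $H$ accounts for at most 130 such groups of each smaller weight.

The alive weight is therefore $O(L_T+U+A)$. Lemmas 2.7 and 2.8 finish the proof. □

THEOREM 1. *For preemptive weighted flow time on one machine, there is a randomized online algorithm that knows none of $W$, $P$, $D$ and is*
$$O(\min\{\log\log W,\ \log\log\log P,\ \log\log\log D\})$$
*-competitive against an oblivious adversary. The same factor bounds the ratio of its expected alive weight to $W^*(T)$ at every time $T$.*

PROOF. When a job is released, consider all jobs seen so far, including this one. Let $k$ be the number of their distinct weights, and let $\nu$ be the largest number of distinct ratios within one weight. Let $\beta$ be the least of $1,2,4,\dots$ for which $k\le2^\beta$ or $\nu\le2^{2^\beta}$. If $k\le2^\beta$, put the job in the type A layer with this $\beta$. Otherwise put it in the type B layer with this $\beta$. Each layer then satisfies the condition of its type.

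By Lemmas 2.2 and 2.9, a layer has expected alive weight $O(\beta)W^*(T)$. There are at most two layers for each power of two. So the total is $O(\beta_{\max})W^*(T)$, where $\beta_{\max}$ is the largest parameter used.

For the final values of $k$ and $\nu$ we have $\beta_{\max}=O(\min\{\log k,\log\log\nu\})$. Moreover $k=O(\log W)$ and $\nu=O(\log\min\{P,D\})$. Integrating over $T$ gives the competitive ratio. □

## 3. THE SEMI-ONLINE ALGORITHM

We now assume that an upper bound $n$ on the number of jobs is known. Put $M=2n+2$ and $\epsilon=M^{-3}$. We set aside an $\epsilon$ fraction of the machine to ensure that no job waits more than polynomially many times its own length. Jobs of very different sizes then hardly interact. The first step is to show that the lost speed is affordable.

LEMMA 3.1. *For an instance with at most $n$ jobs, the optimal cost on a machine of speed $1-\epsilon$ is at most $3\,\mathrm{OPT}$.*

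PROOF. Take an optimal unit-speed schedule that always runs the alive job with the earliest completion time $C_j$. Cut the time axis at all release and completion times. This gives at most $M-1$ half-open *pieces*, two of them unbounded. Each piece is idle or belongs to one job. Give it weight zero or the weight of that job, respectively.

Let $r$ be any integer. A piece is *$r$-established* at time $t$ if it has lasted at least $M^r$ by then. Let $Q_r(t)$ be the last $r$-established piece of total length at least $M^{r+1}$. It exists, since the first piece is unbounded. Let $H_r(t)$ be the lightest $r$-established piece from $Q_r(t)$ onwards, with ties going to the latest.

For a fixed piece and a fixed $r$, the times at which it equals $H_r(t)$ form a half-open interval, possibly empty. This interval begins when the piece becomes $r$-established.

Let $\bar C_j$ be the supremum of $C_j$ and of all times $t$ at which some $H_r(t)$ belongs to $j$. At every $t\in[C_j,\bar C_j)$, some $H_r(t)$ belongs to $j$ and has already ended. Therefore
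$$\sum_jw_j(\bar C_j-C_j)\ \le\ \sum_r\int_{\{t\,:\,t\notin H_r(t)\}}w(H_r(t))\,dt.$$
Let $I$ be the piece that contains $t$. We split the right side into two parts.

- **$I$ is $r$-established at $t$.** Since $I\ne H_r(t)$, the length of $I$ lies in $[M^r,M^{r+1})$, which determines $r$. Also $w(H_r(t))\le w(I)$. This part is at most $\sum_jw_jp_j$.
- **$I$ is not $r$-established at $t$.** For each $r$, such times have measure at most $(M-1)M^r$. We use $w(H_r(t))\le w(Q_r(t))$ and charge $Q_r(t)$. A piece of length $\lambda$ is charged for a total time of at most $\sum_{r:\,M^{r+1}\le\lambda}(M-1)M^r\le\lambda$. This part is also at most $\sum_jw_jp_j$.

Since $\sum_jw_jp_j\le\mathrm{OPT}$, any schedule that meets the deadlines $\bar C_j$ costs at most $3\,\mathrm{OPT}$.

By Horn's criterion [8], the deadlines can be met at speed $1-\epsilon$ if, for every $s<t$, the jobs with $s\le r_j$ and $\bar C_j\le t$ have total size at most $(1-\epsilon)(t-s)$. Choose $r$ with $M^{r+2}\le t-s<M^{r+3}$. Some piece overlaps $[s,t]$ in length at least $M^{r+1}$. Then $H_r(t)$ is this piece or a later $r$-established one. In either case it overlaps $[s,t]$ in length at least $M^r>\epsilon(t-s)$.

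The piece $H_r(t)$ is idle or belongs to a job with $\bar C_j>t$. So the optimal schedule processes all the jobs in question within the rest of $[s,t]$, and the criterion holds. □

The algorithm puts job $j$ in layer $i$ if $M^{5i}\le p_j<M^{5(i+1)}$. Within a layer, the jobs of one weight have $O(\log n)$ distinct ratios. So every layer can be given type B with the same $\beta=O(\log\log\log n)$.

We simulate the algorithm of Section 2.1 with these layers on a machine of speed $1-\epsilon$. Every alive job receives its rate in the simulation plus an additional rate of $\epsilon/n$. The simulation ignores this additional work.

THEOREM 2. *For preemptive weighted flow time on one machine, if an upper bound $n$ on the number of jobs is known in advance, there is a randomized algorithm that is $O(\log\log\log n)$-competitive against an oblivious adversary.*

PROOF. Call $j$ *young* during $[r_j,\ r_j+M^4p_j)$. Because of the additional rate, every alive job is young. It is also alive in the simulation. At a time $t$ when some job is young, let $i(t)$ be the lowest layer that contains a young job. This index does not depend on the coins.

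Apply Lemmas 2.2 and 2.9 to the slower machine. The expected alive weight in layers $i(t)$ and $i(t)+1$ is $O(\beta)$ times the alive weight of an optimal schedule for that machine. By Lemma 3.1, its integral is $O(\beta)\,\mathrm{OPT}$.

If a job $K$ lies in layer $i(t)+2$ or higher, then some job $j$ with $p_j\le p_K/M^5$ is young at $t$. Such times have total measure at most $nM^4p_K/M^5\le p_K$. The remaining cost is therefore at most $\sum_Kw_Kp_K\le\mathrm{OPT}$. □

Taking the better of the two algorithms, and using the lower bound of [10] quoted in the introduction, we obtain the following.

THEOREM 3. *Let $W,P,D,n\ge16$. Consider preemptive single-machine instances with at most $n$ jobs whose weight, processing time and density ratios are at most $W$, $P$ and $D$. For randomized algorithms that may depend on these bounds, the optimal competitive ratio against an oblivious adversary is*
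$$\Theta\big(\min\{\log\log W,\ \log\log\log\min\{P,D,n\}\}\big).$$

## 4. CONCLUSIONS

The bounds in terms of $W$, $P$ and $D$ need no advance information, but Theorem 2 needs a bound on the number of jobs. Without it, the algorithm of Theorem 1 is $O(\log\log n)$-competitive, since $\nu\le n$. We do not know whether $O(\log\log\log n)$ is possible when $n$ is unknown.

We have made no attempt to reduce the constants, and they are large. It would be interesting to attain the same ratios with a rule that acts directly on the alive jobs, without simulating a second schedule.
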